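# Sharp Policy Entropy and Regret of Optimistic Mirror Descent with Refreshed Bonuses in Linear CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy optimization in episodic linear constrained Markov decision processes (CMDPs) with feature dimension $d$ and $K$ episodes. The algorithm APMPO of Peng et al. (2026) adds a newly computed elliptical bonus to its logits in every episode and never resets them. We ask how many policies it can reach. Counting parameters bounds the log-covering number by $\tilde O(d^2K)$, while the original analysis treats it as $\tilde O(d^2)$. We prove that, when $\ln\ln K\ll\ln d\ll\ln K$, its worst-case value is
$$\exp\Big((1+o(1))\sqrt{2\ln d\,\ln K}\Big).$$
This exceeds every polynomial in $d$ and $\ln K$, yet is smaller than every power of $K$. The same scale governs learning. With a smooth cap on the critic, the worst-case regret under adaptively chosen penalties is $\sqrt K\exp(\Theta(\sqrt{\ln d\ln K}))$. Refreshing the bonus is therefore provably worse than freezing it between rare updates. Under Slater's condition, APMPO's own penalty and learning rate still give $K^{1/2+o(1)}$ strong regret and strong constraint violation with this cap.

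## 1. Introduction

A CMDP models an agent that maximizes reward while keeping an expected utility above a threshold. In safety-critical applications, performance is measured by strong regret and strong constraint violation, which do not let errors cancel across episodes (Efroni et al., 2020). For large state spaces, a natural method combines an optimistic least-squares critic with a mirror-descent actor.

Such a critic evaluates a policy on the data that produced it, so its accuracy depends on how many policies the actor could have produced. A greedy policy depends on one regression vector and one covariance matrix (Jin et al., 2020). A mirror-descent policy depends on all previous ones. Rate-optimal methods avoid this growth by freezing the bonus for long epochs (Sherman et al., 2024; Cassel & Rosenberg, 2024; Yu et al., 2026).

APMPO (Peng et al., 2026) uses no epochs, resets or clipping. Its logits are exactly a linear function plus a weighted sum of $K$ elliptical norms whose matrices increase over time. Steps 2–3 in the proof of its Lemma F.2 cover the policy through the latest critic alone, leaving the accumulated sum uncounted. This leads to the following question:

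*How many policies can be built from a growing sequence of bonuses, and does that number affect learning?*

We determine the number and show that it does. Table 1 summarizes the results.

- **Policy entropy.** We find its growth rate, including the leading constant in the exponent. In particular, no count polynomial in $d$ and $\ln K$ is valid.
- **Guarantees without epochs.** With a smooth cap, refreshed bonuses cost a factor $K^{o(1)}$, which is polylogarithmic for fixed $d$.
- **A matching obstruction.** An adaptive penalty rule can store sampling noise in the accumulated bonus. This forces a factor $\exp(\Omega(\sqrt{\ln d\ln K}))$ in the regret itself.

| Analysis | Bonus | Policy entropy | Regret, adaptive objectives |
|---|---|---|---|
| **This paper** | refreshed | $e^{(1+o(1))\sqrt{2\ln d\ln K}}$ | $\sqrt K\,e^{\Theta(\sqrt{\ln d\ln K})}$ |
| Parameter counting | refreshed | $\tilde O(d^2K)$ | no sublinear bound |
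| Cassel & Rosenberg (2024) | frozen in epochs | $\mathrm{poly}(d,\ln K)$ | $\tilde O(\mathrm{poly}(d)\sqrt K)$ |

*Table 1.* **Refreshed and frozen bonuses.** Horizon factors are omitted. In the first row, the entropy is that of APMPO and the regret is that of its capped version.

## 2. Related Works

Strong guarantees for tabular CMDPs were obtained by Efroni et al. (2020), Müller et al. (2024) and Stradi et al. (2025). For linear CMDPs, Zhou (2026) obtains $\tilde O(\sqrt K)$ for both strong metrics without Slater's condition, using a price search. Yu et al. (2026) obtain $\tilde O(\sqrt K)$ regret and hard violation using epochs and resets. Our subject is the update without these devices.

The closest works concern policy capacity in linear MDPs. Zhong & Zhang (2023) control it by batching updates and obtain regret $\tilde O(K^{3/4})$. Sherman et al. (2024) replace clipping by a warm-up and update the bonus rarely. Cassel & Rosenberg (2024) replace the warm-up by feature contraction, again frozen within epochs. To our knowledge, neither a subpolynomial upper bound nor a superpolynomial lower bound was known for the capacity created by the bonus alone.

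Several of our tools are borrowed. Measuring time by $\ln\det\Lambda$ comes from Abbasi-Yadkori et al. (2011). Covering by local Taylor expansions goes back to Kolmogorov & Tikhomirov (1959). Our cap is an analytic version of the devices of Zanette et al. (2020) and Cassel & Rosenberg (2024). Selecting overrepresented states is the standard attack in adaptive data analysis (Dwork et al., 2015). The new ingredients are a multiscale expansion indexed by integer partitions and a nested family of ellipsoids that matches it.

## 3. Problem Formulation

An episodic CMDP has horizon $H$, a finite action set $\mathcal A$, a fixed initial state $x_1$, a reward $g^0=r$, and utilities $g^1,\dots,g^m$. Rewards and utilities are observed along the trajectory as conditionally unbiased samples in $[0,1]$. Let $V_i^\pi$ be the expected total of $g^i$ under policy $\pi$.

**Assumption 3.1** (Linear CMDP). There is a known map $\phi(x,a)\in\mathbb R^d$ with $\|\phi\|\le1$ such that $g^i_h=\langle\phi,\theta_{i,h}\rangle$ and $P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$. Moreover, $\|\theta_{i,h}\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$.

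**Performance metrics:** For one constraint $V_1^\pi\ge b$ with $b\in[0,H]$ and optimal reward $V^*$, the strong metrics are
$$\mathcal R_+(K)=\sum_{k=1}^K(V^*-V_0^{\pi_k})_+,\qquad \mathcal V_+(K)=\sum_{k=1}^K(b-V_1^{\pi_k})_+.$$
Slater's condition means that $V_1^\pi\ge b+\rho$ for some $\pi$ and some $\rho>0$. For penalties $\eta_{k,i}\ge0$, with $\eta_{k,0}=1$, the *augmented regret* is
$$\mathcal L(K)=\sup_\pi\sum_{k=1}^K\sum_{i=0}^m\eta_{k,i}\big(V_i^\pi-V_i^{\pi_k}\big).$$
This is the quantity that the policy update controls in penalty and primal-dual methods.

**Entropy:** Let $\mathcal E(\mathcal C,\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\mathcal C$. We use the supremum norm for functions and $\sup_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$ for policies. Asymptotic statements refer to the regime
$$K\to\infty,\qquad \ln\ln K=o(\ln d),\qquad \ln d=o(\ln K).\tag{1}$$
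Here $e^{c\sqrt{\ln d\ln K}}$ is $K^{o(1)}$ and exceeds every fixed power of $d\ln K$. The letters $c,C$ denote positive absolute constants.

## 4. Policy Optimization with Refreshed Bonuses

---

**Initialization:** Let $\pi_1$ be uniform and $\Lambda_{0,h}=I$.

**For episodes** $k=1,\dots,K$:

- **Policy execution:** Run $\pi_k$. Write $\phi_h^k=\phi(x_h^k,a_h^k)$ and let $u_{i,h}^k$ be the observed sample of $g_h^i$.
- **Optimistic estimation:** For $h=H,\dots,1$, starting from $\hat V^k_{i,H+1}=0$, set
$$\Lambda_{k,h}=\Lambda_{k-1,h}+\phi_h^k(\phi_h^k)^\top,\qquad \hat w^k_{i,h}=\Lambda_{k,h}^{-1}\sum_{t\le k}\phi_h^t\big(u^t_{i,h}+\hat V^k_{i,h+1}(x^t_{h+1})\big).$$
With the bonus $z=\beta\|\phi\|_{\Lambda_{k,h}^{-1}}$ and $U_h=2(H-h)+1$, use one of
$$\text{plain: }\ \hat Q^k_{i,h}=\langle\hat w^k_{i,h},\phi\rangle+z,\qquad \text{capped: }\ \hat Q^k_{i,h}=\frac{\langle\hat w^k_{i,h},\phi\rangle+z+U_hz^2}{1+z^2}.$$
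Set $\hat V^k_{i,h}(x)=\langle\pi_{k,h}(\cdot|x),\hat Q^k_{i,h}(x,\cdot)\rangle$.
- **Penalty and learning rate:** Choose $\eta_k$ and $\alpha_k$ from the history.
- **Mirror descent:** With $F_{k,h}=\sum_i\eta_{k,i}\hat Q^k_{i,h}$, set $\pi_{k+1,h}\propto\pi_{k,h}\exp(F_{k,h}/\alpha_k)$.

---

**APMPO.** This is the plain version with $m=1$ and
$$\eta_{k,1}=\lambda\big(b-\hat V^k_{1,1}(x_1)\big)_+,\qquad \alpha_k^2=\sum_{t\le k}(1+\eta_{t,1}^2).\tag{2}$$
Write $W_k=\sum_{i\ge0}\eta_{k,i}$. Under (2), comparison with an integral gives
$$\sum_{k\le K}W_k^2/\alpha_k^2\le2(1+2\ln\alpha_K).\tag{3}$$

**The smooth cap.** Peng et al. use $|\hat Q|\le H$ in their analysis, which the plain critic does not enforce. The cap supplies boundedness while keeping the critic affine in $\hat w$ and analytic in the bonus.

## 5. Theoretical Results

We first state the entropy bounds and outline their proofs. We then turn to regret and constraint violation.

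### 5.1. Main Results on Policy Entropy

For a given CMDP, let $\Pi_K$ consist of all $\pi_{k,h}$, $k\le K$, that APMPO produces on some possible history.

**Theorem 5.1.** *Let $2\le H\le d^{O(1)}$, $1\le\beta\le K^{o(1)}$ and $0<\lambda\le K$. In regime (1),*
$$\sup\ \mathcal E(\Pi_K,1/2)=\exp\Big((1+o(1))\sqrt{2\ln d\,\ln K}\Big),$$
*where the supremum is over linear CMDPs of dimension $d$ and horizon $H$. Two actions suffice for the lower bound.*

This rests on a result about nested ellipsoids. Call $f$ *admissible* if it is holomorphic on the open right half-plane, real on the positive axis, and satisfies $|f(w)|\le2$ when $|w|\le2$. Let $\mathcal F_{f,R}$ consist of all finite sums, of any length,
$$\phi\mapsto\sum_jc_jf(\phi^\top\Lambda_j^{-1}\phi),\qquad \sum_j|c_j|\le1,\qquad I\preceq\Lambda_1\preceq\Lambda_2\preceq\dots\preceq RI,$$
on the domain $0<\|\phi\|\le1$. Sums of bonuses correspond to $f(w)=\sqrt w$.

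**Theorem 5.2.** *For admissible $f$, $d\ge2$, $R\ge4$ and $0<\varepsilon\le1$,*
$$\mathcal E(\mathcal F_{f,R},\varepsilon)\le C\,(5d)^{2\sqrt{\log_d(4/\varepsilon)}+8}\,\ln^3(dR/\varepsilon).$$
*For fixed $d$, the entropy is also at most $C_d\ln^{d+3}(R/\varepsilon)$. If $f(w)=\sqrt w$, $R\le\varepsilon^{-O(1)}$, and (1) holds with $1/\varepsilon$ in place of $K$, then*
$$\mathcal E(\mathcal F_{f,R},\varepsilon)=\exp\Big((2+o(1))\sqrt{\ln d\,\ln(1/\varepsilon)}\Big).$$

### 5.2. Proof Outline

**Upper bound.** We split the chain of matrices into increments at successive scales. At level $l$, there are roughly $d^{2l}$ cells and the increments have relative size $d^{-2l}$. A Taylor monomial in increments of levels $\nu_1,\nu_2,\dots$ matters only if $\sum_i\nu_i\le L\approx\frac12\log_d(1/\varepsilon)$.

To store the sum of one such monomial over time, we cut at some level $l$. If $r_l$ of its factors have level at least $l$, each cell needs one polynomial of degree $2r_l$. The cost is about $d^{2(l+r_l)}$ numbers. Every monomial has a cheap cut.

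**Lemma 5.3** (Staircase). *Let $\nu$ be a partition of an integer at most $L$, where $L\ge1$. Put $s=\lceil\sqrt{2L}\rceil$ and $r_l=\#\{i:\nu_i\ge l\}$. Then $l+r_l\le s$ for some $l\in[s]$.*

*Proof.* Otherwise $\sum_i\nu_i=\sum_lr_l\ge\sum_{l=1}^s(s-l+1)>L$. ∎

The total cost is thus about $d^{2s}$. Choosing a different cut for each monomial is what gives the sharp constant. The details are in Appendix A.

**Lower bound.** Conversely, an $s$-th order finite difference with one direction at each scale isolates a single test vector. Appendix B proves the following.

**Lemma 5.4** (Memory). *Let $s,q\ge1$ be integers and $J=(2q)^s$. There are unit vectors $u_S$, indexed by $S\in[q]^s$, matrices $I\preceq M_1\preceq\dots\preceq M_J\preceq4I$, a constant $C_0$, and a number*
$$\tau\ge\tfrac14(16s^2)^{-s}(2q)^{-s(s+3)/2}$$
*with the following property. For every $\xi\in[-1,1]^{[q]^s}$, some weights $c_j\ge0$ with $\sum_jc_j\le2$ satisfy*
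$$\sum_jc_j\|u_S\|_{M_j^{-1}}=C_0+\tau\xi_S\qquad\text{for all }S.$$
*This is possible (i) in dimension $sq$ with diagonal matrices, and (ii) in dimension $2s\sqrt q$ if $q$ is a square.*

### 5.3. Results on Regret and Constraint Violation

For $2\le d\le K$, $K\ge3$ and $p\in(0,1)$, define
$$E=1+\sup_{f\text{ admissible}}\mathcal E(\mathcal F_{f,K+1},K^{-5}),\qquad \iota=\ln\frac{(m+1)HK|\mathcal A|}{p}.$$
By Theorem 5.2, $E\le\min\{e^{C\sqrt{\ln d\ln K}},\,C_d\ln^{d+3}K\}$.

**Theorem 5.5.** *Use the capped critic with $\beta=CH\sqrt{d(E+\iota)}$, and put $\Xi=CH^2\beta\sqrt d\,\iota$, for sufficiently large $C$. Each statement below holds with probability at least $1-p$.*

*(a) With $\alpha_k=\sqrt K$ and any penalty rule taking values in $[0,1]^m$,*
$$\mathcal L(K)\le2(m+1)^2\,\Xi\sqrt K.$$

*(b) With rule (2) and $\lambda=\sqrt K$, under Slater's condition with unknown $\rho$,*
$$\mathcal R_+(K)\le27(H\Xi/\rho)^2\sqrt K,\qquad \mathcal V_+(K)\le12(H\Xi/\rho)\sqrt K.$$

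The proof is in Appendix C. For fixed $d$, part (b) gives the capped algorithm the dependence on $K$ and $\rho$ stated by Peng et al. The next theorem, proved in Appendix D, shows that the superpolynomial factor in part (a) is necessary.

**Theorem 5.6.** *In regime (1), use either critic, any $1\le\beta\le K^{o(1)}$, and any constant $\alpha_k=\alpha=K^{1/2+o(1)}$. There are a linear CMDP with $H=2$, $|\mathcal A|\le d$, $m\le d+2$, and a penalty rule in $[0,1]^m$, such that with probability $1-o(1)$,*
$$\mathcal L(K)\ge\sqrt K\exp\Big(\tfrac17\sqrt{\ln d\,\ln K}\Big).$$

*Remark 5.7.* Theorem 5.6 covers the tuning of Theorem 5.5(a). For $H,m,|\mathcal A|$ polynomial in $d$, the worst-case regret is therefore $\sqrt K e^{\Theta(\sqrt{\ln d\ln K})}$. Suppose instead that $z$ uses a copy of $\Lambda$ updated only when the determinant doubles. Then $z$ grows by at most a factor $\sqrt2$, and each chain has $O(d\ln K)$ distinct matrices. The proof of Theorem 5.5 applies with $E=O(d^3\ln^2K)$. Changing only the bonus schedule thus changes the dependence on $d$ and $\ln K$ from superpolynomial to polynomial.

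## 6. Limitations and Future Work

Theorem 5.1 shows that the policy count in Peng et al. cannot be repaired with a polynomial bound. It does not disprove their final regret theorem, because Theorem 5.6 uses several utilities, a constant learning rate and a specially designed penalty rule. Whether rule (2) itself pays the extra factor remains open. Our regret upper bounds require the cap, and the constant in the regret exponent is not determined. The lower bounds are asymptotic, and we make no claim about practical problem sizes.

## 7. Conclusion

Nested elliptical bonuses give a mirror-descent policy $\exp((1+o(1))\sqrt{2\ln d\ln K})$ bits of capacity. This is small enough to permit $K^{1/2+o(1)}$ strong guarantees without epochs, and large enough to separate refreshed bonuses from frozen ones.

## A. Proof of the Upper Bounds in Theorem 5.2

Put $B=3d^2$, $\ell=\log_d(4/\varepsilon)$, $L=\lceil\ell/2\rceil$ and $s=\lceil\sqrt{2L}\rceil\le\sqrt\ell+5/2$. Fix a member of $\mathcal F_{f,R}$.

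**Step 1: Nested cells.** Let $A_j=\Lambda_j^{-1}$ and $t_j=\ln\det\Lambda_j\in[0,d\ln R]$. For $i\le j$, the eigenvalues of $\Lambda_i^{-1}\Lambda_j$ are at least $1$ and have product $e^{t_j-t_i}$. Hence
$$0\preceq A_i-A_j\preceq(t_j-t_i)A_i.\tag{4}$$
For $l\ge1$, the level-$l$ cells are the intervals $[iB^{-l},(i+1)B^{-l})$, $i\in\mathbb Z$, that meet $[0,d\ln R]$. There are at most $2B^ld\ln R$ of them. The *anchor* of a cell is $A_i$ for the first $i$ with $t_i$ in that cell.

Let $A_j^{(l)}$ be the anchor of the level-$l$ cell containing $t_j$. By (4), it equals $A_j$ for large $l$. Define
$$v_j=\phi^\top A_j^{(1)}\phi,\qquad y_{j,l}=B^l\,\phi^\top\big(A_j^{(l)}-A_j^{(l+1)}\big)\phi\,/\,v_j.$$
Then $y_{j,l}\in[0,1]$ by (4), and $\phi^\top A_j\phi=v_j(1-\sum_lB^{-l}y_{j,l})$.

**Step 2: Expansion.** The function $w\mapsto f(v_j(1-\sum_lw^ly_{j,l}))$ is holomorphic and bounded by $2$ on $|w|\le1/3$, since $\sum_{l\ge1}3^{-l}=1/2$. By Cauchy's estimate, truncating its Taylor series at degree $L$ changes its value at $w=1/B$ by at most $2\sum_{n>L}d^{-2n}\le\varepsilon/4$.

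Put $a_k(v)=(-v)^kf^{(k)}(v)/k!$, so that $|a_k(v)|\le2^{k+1}$ for $0<v\le1$. The truncated value is
$$\sum_{|\nu|\le L}N_\nu B^{-|\nu|}\,a_{k(\nu)}(v_j)\prod_iy_{j,\nu_i}.\tag{5}$$
Here $\nu$ ranges over partitions, $k(\nu)$ is the number of parts, and $N_\nu\le2^L$ counts their distinct orderings. For every $t>0$, the number of these partitions is at most
$$e^{tL}\prod_{i\ge1}(1-e^{-ti})^{-1}\le e^{tL+\pi^2/(6t)}.$$
Optimizing over $t$ bounds it by $e^{\pi\sqrt{2L/3}}\le7^s$.

**Step 3: Compression.** For each $\nu$, fix $l$ and $r=r_l$ from Lemma 5.3. Within a level-$l$ cell $\mathcal I$, the functions $v_j,y_{j,1},\dots,y_{j,l-1}$ do not depend on $j$. Summing the $\nu$-term of (5) over that cell with weights $c_j$ gives
$$N_\nu B^{-|\nu|}a_{k(\nu)}(v)\Big(\prod_{\nu_i<l}y_{\nu_i}\Big)\frac{P_{\nu,\mathcal I}(\phi)}{v^r},\qquad P_{\nu,\mathcal I}=\sum_{j:t_j\in\mathcal I}c_j\prod_{\nu_i\ge l}(v\,y_{j,\nu_i}).\tag{6}$$
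Each $v\,y_{j,\nu_i}$ is a quadratic form. So $P_{\nu,\mathcal I}$ is specified by a tensor with $d^{2r}\le B^r$ entries, each of size at most $B^L$. Give an empty cell zero tensors and its parent's anchor, or the anchor $I$ at level one.

The truncated function is determined by these tensors and the anchors of levels at most $s$. Since $l+r\le s$, the number of real parameters is at most
$$6\cdot7^sB^sd^3\ln R\le6(5d)^{2\sqrt\ell+8}\ln R.$$

**Step 4: Rounding.** Suppose two members of the class have parameters within $\delta$ of each other. All anchors lie between $I/R$ and $I$, so $\ln v$ changes by at most $dR\delta$. Since $va_k'=ka_k-(k+1)a_{k+1}$, the factor $a_k(v)$ changes by at most $(dR)^{O(L)}\delta$.

The factors $y$ and $P/v^r$ are bounded by $1$ and invariant under scaling $\phi$. Taking $\|\phi\|=1$, where $v\ge1/R$, shows that they also change by at most $(dR)^{O(L)}\delta$.

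There are at most $(dR)^{O(L)}$ terms (6), and $\varepsilon\ge d^{-2L}$. For $\delta=(dR)^{-CL}$, the two truncated functions are therefore within $\varepsilon/2$, and the original functions are within $\varepsilon$. Choosing one member from each occupied parameter cube of side $\delta$ gives a cover. Each parameter contributes $O(L\ln(dR))=O(\ln^2(dR/\varepsilon))$ to the entropy, which proves the first bound.

**Step 5: Fixed dimension.** Cut every partition at $l=1$ and merge terms with the same number of parts. Each level-one cell then needs at most $(2L+1)^d$ monomial coefficients, each of size $d^{O(L)}$. The same rounding gives $C_d\ln^{d+3}(R/\varepsilon)$. ∎

## B. Proofs of the Sharp Entropy Bounds

### B.1. Proof of Lemma 5.4

We first find unit vectors $u_S$ and symmetric matrices $E_{i,t}$, for $i\in[s]$ and $t\in[q]$, such that
$$\|E_{i,t}\|\le1,\qquad u_S^\top E_{i,t}u_S=\mathbf 1\{S_i=t\}/s.$$
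For (i), take an orthonormal basis $e_{i,t}$, and set $E_{i,t}=e_{i,t}e_{i,t}^\top$ and $u_S=s^{-1/2}\sum_ie_{i,S_i}$. For (ii), write $t=(t',t'')\in[\sqrt q]^2$, take an orthonormal basis consisting of vectors $e_{i,t'}$ and $\bar e_{i,t''}$, and set
$$E_{i,t}=e_{i,t'}\bar e_{i,t''}^\top+\bar e_{i,t''}e_{i,t'}^\top,\qquad u_S=(2s)^{-1/2}\sum_i(e_{i,S_i'}+\bar e_{i,S_i''}).$$

**The chain.** Let $\delta_i=(2q)^{-i}/(16s)$. List the $J$ words $((T_1,\sigma_1),\dots,(T_s,\sigma_s))$, with $T_i\in[q]$ and $\sigma_i=\pm1$, in lexicographic order. For the $j$-th word put
$$A_j=I+\sum_i\sigma_i\delta_iE_{i,T_i},\qquad\text{so that}\qquad\|A_j-I\|\le1/16.$$
Fewer than $(2q)^i$ consecutive pairs first differ at position $i$, and each such pair is at distance at most $4\delta_i$. Thus $\sum_j\|A_{j+1}-A_j\|\le1/4$.

Set $\kappa_1=2$ and $\kappa_{j+1}=\kappa_j(1+2\|A_{j+1}-A_j\|)$. Then $\kappa_j\le2\sqrt e$ and $A_{j+1}/\kappa_{j+1}\preceq A_j/\kappa_j$. The matrices $M_j=\kappa_jA_j^{-1}$ therefore increase and lie between $I$ and $4I$.

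**The weights.** Put $c_j=\sqrt{\kappa_j}\,\big(1+(-1)^{s-1}\xi_T\prod_i\sigma_i\big)/J$. These are nonnegative and sum to at most $2$. Moreover,
$$\sum_jc_j\|u_S\|_{M_j^{-1}}=\frac1J\sum_{T,\sigma}\Big(1+(-1)^{s-1}\xi_T\prod_i\sigma_i\Big)\sqrt{1+\frac1s\sum_i\sigma_i\delta_i\mathbf 1\{S_i=T_i\}}.$$
By symmetry, the part without $\xi$ is a constant $C_0$. If $T_i\ne S_i$ for some $i$, summing over $\sigma_i$ cancels the term containing $\xi_T$.

For $T=S$ we obtain an $s$-th order central difference of $f(w)=\sqrt w$. So $\tau$ equals $q^{-s}\prod_i(\delta_i/s)$ times an average of $|f^{(s)}|$ over points of $[1/2,2]$. There $|f^{(s)}|\ge2^{-s}/4$, which gives the stated bound. ∎

### B.2. Sharpness in Theorem 5.2

Use case (ii) with $q=\lfloor(d-1)/(2s)\rfloor^2$, padding the matrices with an identity block. If $s\to\infty$ and $\ln s=o(\ln d)$, then $n=q^s$ and $\tau$ satisfy
$$\ln n=(2-o(1))\,s\ln d,\qquad \ln(1/\tau)\le(1+o(1))\,s^2\ln d.\tag{7}$$
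After halving the weights, the sign patterns $\xi\in\{\pm1\}^n$ give $2^n$ members of $\mathcal F_{f,4}$ at mutual distance at least $\tau$. Fix a small $\gamma>0$ and take $s=\lfloor(1-\gamma)\sqrt{\log_d(1/\varepsilon)}\rfloor$. Eventually $\tau>2\varepsilon$, so the entropy is at least $n\ln2$. Letting $\gamma\to0$ matches the upper bound. ∎

### B.3. Proof of Theorem 5.1

**Upper bound.** The logits of $\pi_{k,h}$ have the form
$$\langle w,\phi\rangle+\beta\sum_{j<k}\frac{W_j}{\alpha_j}\|\phi\|_{\Lambda_{j,h}^{-1}}.$$
Ridge regression gives $\|\hat w_h\|\le\sqrt K(1+\|\hat V_{h+1}\|_\infty)$. By backward induction, $\|w\|$ and $\alpha_K$ are at most $K^{O(H)}$. The linear part therefore has entropy $O(dH\ln K)$.

By (3) and Cauchy–Schwarz, the bonus weights sum to at most $K^{1/2+o(1)}$. Logits within $1/4$ give policies within $1/2$. It remains to apply Theorem 5.2 with $R=K+1$ and $\varepsilon=K^{-1/2-o(1)}$.

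**Lower bound.** Take the construction in B.2, in dimension $d-1$, with $s=\lfloor\sqrt{(1/2-\gamma)\log_dK}\rfloor$. Then $J=K^{o(1)}$ and $\tau\ge K^{-1/2+\gamma-o(1)}$.

All features have the form $(1,v)/\sqrt2$ with $\|v\|\le1$. Before step $H$ there is a single state, with $v=0$ for both actions. The state at step $H$ is uniform over a finite set described below. Rewards vanish, the utility is $1$ at step one and $0$ later, and $b=0$. Assumption 3.1 holds with all parameters supported on the first coordinate.

All value estimates are nonnegative, so $\eta_{k,1}=0$ and $\alpha_k=\sqrt k$. The step-$H$ logits are $\beta\sum_kk^{-1/2}\|\phi\|_{\Lambda_{k,H}^{-1}}$.

Observing $v$ and then $-v$ adds $\operatorname{diag}(1,vv^\top)$ to $\Lambda$. With $M_0=I$, each increment $M_j-M_{j-1}\preceq3I$ can thus be added to the lower block in at most $6d$ episodes. Include a state for each required $\pm v$ and one for $v=0$, with the same feature for both actions. Also fix an index $S_0$. For each $S\ne S_0$, include a state $x_S$ whose two actions have $v=u_S$ and $v=u_{S_0}$. This CMDP does not depend on $\xi$.

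Choose $\xi_{S_0}=0$ and arbitrary signs elsewhere, and consider the following history. For each $j$, first move the lower block to $M_j$. Then observe $v=0$ until the sum of $k^{-1/2}$ over these waiting episodes reaches $c_j\sqrt K/2$. The total weight used is at most $\sqrt K+O(dJ)$, so this history ends before episode $K$.

While waiting, the feature $(1,u)/\sqrt2$ has squared $\Lambda^{-1}$-norm $\frac1{k+2}+\frac12\|u\|^2_{M_j^{-1}}$. By Lemma 5.4, the final logit difference at $x_S$ is
$$\beta\Big(\tau\xi_S\sqrt{K/8}+O(dJ+\ln K)\Big).$$
This diverges with sign $\xi_S$. We obtain $2^{n-1}$ reachable policies at mutual distance $2-o(1)$. Applying (7) and letting $\gamma\to0$ completes the proof. ∎

## C. Proof of Theorem 5.5

The claims are trivial if $\beta>\sqrt K$, and (a) is trivial if $m+1>2\sqrt K$. We may therefore assume $\beta\le\sqrt K$ and $W_k\le2\alpha_k$.

**Step 1: The value class.** The functions $f_1(w)=1/(1+\beta^2w)$ and $f_2(w)=\sqrt w/(1+\beta^2w)$ are admissible. Evaluating them at $\phi^\top\Lambda^{-1}\phi$, the capped critic is
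$$\hat Q=U_h+\langle\hat w,\phi\rangle f_1-U_hf_1+\beta f_2.$$
Let $\mathcal G$ consist of the functions $\sum_{t=1}^d\phi_tG_t+G'+G''$, where $\phi_t$ is the $t$-th coordinate, $G_t,G'\in K^2\mathcal F_{f_1,K+1}$ and $G''\in K^2\mathcal F_{f_2,K+1}$. As long as the regression vectors have norm at most $2\beta$, the class $\mathcal G$ contains $\hat Q-U_h$. It also contains the logits up to an additive constant, because their coefficient sums are at most $4K\beta\le K^2$.

Let $\mathcal C_h$ consist of the functions $\langle\pi,Q\rangle$ for which $\pi$ has logits in $\mathcal G$, $Q-U_h\in\mathcal G$, and $0\le Q\le2H$. Let $\mathcal C_{H+1}=\{0\}$. Covering the $2(d+2)$ components to accuracy $K^{-3}$ gives a $K^{-1/2}$-net inside $\mathcal C_h$ whose log-size is at most $2(d+2)E$.

**Step 2: Concentration.** We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $\phi^t$, conditionally $\sigma$-sub-Gaussian noise $\epsilon_t$, and $\Lambda_k=I+\sum_{t\le k}\phi^t(\phi^t)^\top$, with probability $1-\delta$,
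$$\Big\|\sum_{t\le k}\phi^t\epsilon_t\Big\|^2_{\Lambda_k^{-1}}\le2\sigma^2\ln\frac{\sqrt{\det\Lambda_k}}{\delta}\qquad\text{for all }k.$$
Apply this with $\sigma=2H$ to every $i$, every $h$ and every member of the net. Passing from the net to any $V\in\mathcal C_{h+1}$ adds at most $2$ to the norm.

The true coefficient $w_V=\theta_{i,h}+\int Vd\mu_h$ has norm at most $3H\sqrt d$, which also bounds the ridge bias. Thus, with probability $1-p/2$, all these regressions satisfy $\|\hat w_V-w_V\|_{\Lambda_{k,h}}\le\beta$ and $\|\hat w_V\|\le2\beta$.

**Step 3: Induction.** Proceed by increasing $k$ and decreasing $h$. Suppose $\hat V^k_{i,h+1}\in\mathcal C_{h+1}$ takes values in $[0,2(H-h)]$. Then $T=g^i_h+P_h\hat V^k_{i,h+1}$ lies in $[0,U_h]$, and $|\langle\hat w,\phi\rangle-T|\le z$ by Step 2. Hence
$$0\le\hat Q-T\le\frac{2z+(U_h-T)z^2}{1+z^2}\le3Hz,\qquad 0\le\hat Q\le U_h+1.\tag{8}$$
Together with Step 1, this continues the induction.

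**Step 4: Estimation and optimization errors.** Write $\hat V_i^k=\hat V^k_{i,1}(x_1)$. Telescoping, as in Cai et al. (2020), gives for every $\pi$
$$\hat V_i^k-V_i^\pi=\sum_h\mathbb E_\pi\big[\hat Q^k_{i,h}-T+\langle\hat Q^k_{i,h},\pi_{k,h}-\pi_h\rangle\big].\tag{9}$$
Taking $\pi=\pi_k$ and using (8),
$$0\le\hat V_i^k-V_i^{\pi_k}\le e_k:=3H\beta\sum_h\mathbb E_{\pi_k}\|\phi(x_h,a_h)\|_{\Lambda_{k-1,h}^{-1}}.$$
For fixed $h$, the variables $X_k=\|\phi_h^k\|^2_{\Lambda_{k-1,h}^{-1}}\in[0,1]$ satisfy
$$\sum_kX_k\le2\sum_k\ln(1+X_k)=2\ln\det\Lambda_{K,h}\le2d\ln(1+K).$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(\frac12\mathbb E_{\pi_k}X_k-X_k)$ is a supermartingale. So, with probability $1-p/2$, $\sum_k\mathbb E_{\pi_k}X_k=O(d\iota)$ for all $h$. Cauchy–Schwarz gives
$$(1+\ln K)\sum_ke_k^2\le\Xi^2.\tag{10}$$

By Hoeffding's lemma, exponential weights with unit step and gain ranges $\varsigma_k$ has regret at most $\ln|\mathcal A|+\sum_k\varsigma_k^2/8$. Apply this at each state to the gains $F_{k,h}/\alpha_k$. By (8) and (9), for every $\pi$,
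$$\sum_k\frac1{\alpha_k}\sum_i\eta_{k,i}(V_i^\pi-\hat V_i^k)\le H\ln|\mathcal A|+\frac{H^3}2\sum_k\frac{W_k^2}{\alpha_k^2}.\tag{11}$$
Part (a) follows from (10) and (11).

**Step 5: Strong metrics.** Write $\eta_k=\eta_{k,1}$. Since $\eta_k\le\lambda H$, inequality (3) bounds the right side of (11) by $\Xi$.

Let $(v_0,v_1)$ maximize $v_0-\frac\lambda2(b-v_1)_+^2$ over the closed convex hull of the pairs $(V_0^\pi,V_1^\pi)$. Put $\bar\eta=\lambda(b-v_1)_+$. First-order optimality gives $V_0^\pi+\bar\eta V_1^\pi\le v_0+\bar\eta v_1$ for all $\pi$. Substituting a Slater policy and an optimal policy yields
$$\bar\eta\le H/\rho,\qquad v_0\ge V^*+\bar\eta^2/\lambda.$$
Define
$$G_k=v_0-\hat V_0^k+\eta_k(v_1-\hat V_1^k)+(1+\bar\eta)e_k.$$
First-order optimality at $\pi_k$, together with $(x_+-y_+)(x-y)\ge(x_+-y_+)^2$, gives $G_k\ge(\eta_k-\bar\eta)^2/\lambda\ge0$. Also,
$$\eta_k(v_1-\hat V_1^k)\ge(\eta_k^2-\eta_k\bar\eta)/\lambda\ge-\bar\eta^2/\lambda,$$
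so $G_k\ge V^*-V_0^{\pi_k}$.

By linearity, (11) holds with $(v_0,v_1)$ as comparator. Since $\alpha_k\ge\sqrt k$, (10) gives $\sum_ke_k/\alpha_k\le\Xi$. Hence $\sum_kG_k/\alpha_k\le Z:=3H\Xi/\rho$. As $G_k\ge0$ and $\alpha_k$ increases, $\sum_kG_k\le\alpha_KZ$.

The self-bounding idea of Peng et al. now applies:
$$\alpha_K^2\le K+2K\bar\eta^2+2\lambda\sum_kG_k\le3KZ^2+2\sqrt KZ\alpha_K.$$
Thus $\alpha_K\le3Z\sqrt K$ and $\mathcal R_+(K)\le\sum_kG_k\le3Z^2\sqrt K$. Finally,
$$\mathcal V_+(K)\le\sum_k(\eta_k/\lambda+e_k)\le\alpha_K+\Xi\sqrt K\le4Z\sqrt K.\qquad∎$$

## D. Proof of Theorem 5.6

Write $O^*(x)$ for a quantity of size at most $K^{o(1)}x$. Stage lengths are rounded down. The events below hold together with probability $1-o(1)$. If a prescribed move becomes impossible, the rule continues arbitrarily.

### D.1. The instance

Use Lemma 5.4(i) with $s=\lfloor0.3\sqrt{\log_dK}\rfloor$ and $q=\lfloor(d-2)/s\rfloor$. Put $D=sq$ and $n=q^s$. Then
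$$J=K^{o(1)},\qquad\tau\ge K^{-0.05},\qquad\ln n=(0.3-o(1))\sqrt{\ln d\ln K}.$$
The actions are $0,1,\dots,D,\star$, and they also label coordinates of $\mathbb R^d$. Call $1,\dots,D$ the *memory coordinates*.

At $x_1$, action $a$ has feature $e_a$. An action $i\ne\star$ leads to a state $y_i$, where every action has feature $e_i$. Action $\star$ leads to a uniformly random state $x_S$, $S\in[q]^s$. At $x_S$, action $\star$ has feature $\psi_S=u_S/\sqrt s$ on the memory coordinates, and all other actions have feature $e_0$.

Rewards vanish and utilities are deterministic:

- For each action $a$, the utility $g^a$ pays $1$ for taking $a$ at step one.
- At step two, $g^+=\frac1{10}\langle\phi,e_1+\dots+e_D\rangle$ and $g^-=\frac1{10}\langle\phi,e_0\rangle$.

All features are probability vectors, and Assumption 3.1 holds. The penalties on $g^\pm$ will be $(1\pm\zeta_k)/2$, with $\zeta_k=0$ unless specified.

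### D.2. The critics

Let $N_k(a)$ count the plays of $a$ at step one, and let $\omega_k=1/(1+\min_aN_k(a))$. Both covariance matrices are at least $I/\omega_k$ on the coordinates used at their step. Bonuses are therefore $O^*(\sqrt{\omega_k})$. Ridge shrinkage and the cap each change the critics by $O^*(\omega_k)$.

Consequently, $Y_k(S)=\ln\frac{\pi_{k,2}(\star|x_S)}{\pi_{k,2}(0|x_S)}$ satisfies
$$Y_{k+1}(S)-Y_k(S)=\frac1\alpha\Big[\frac{\zeta_k}{10}+W_k\big(z_k(\psi_S)-z_k(e_0)\big)+O^*(\omega_k)\Big],\tag{12}$$
where $z_k$ is the step-two bonus.

Let $Q_k(a)$ be the true augmented value of taking $a$ and then following $\pi_k$. Let $B_k(a)$ be the step-one bonus of $a$ plus the step-two bonus averaged over its observed successors and over $\pi_{k,2}$. Let $\hat p_k$ be the empirical distribution of the successors of $\star$. Then
$$F_{k,1}(x_1,a)-Q_k(a)=W_kB_k(a)+\mathbf 1\{a=\star\}\frac{\zeta_k\Delta_k}{10}+O^*(\omega_k),\tag{13}$$
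where $\Delta_k=\sum_S(\hat p_k(S)-1/n)\,\pi_{k,2}(\star|x_S)$.

**Steering.** Suppose $\omega_k=O^*(K^{-0.4})$. The vector $F_{k,1}(x_1,\cdot)$ is affine in the penalties on the utilities $g^a$. Its matrix is $I+o(1)$ in the $\ell_\infty$ operator norm, and its offset has entries in $[-o(1),0.1+o(1)]$. Penalties in $[0,1]$ can thus make it any vector in $[0.4,0.6]^{\mathcal A}$.

To *select* a set of actions, move the step-one logits until those in the set are equal and exceed the others by $3\ln K$. This takes $O(\alpha\ln K)$ episodes. To *hold*, keep the policy fixed. Unselected actions then have total probability at most $K^{-2}$, so we may assume that none is drawn during any hold.

### D.3. The penalty rule

**Stage 1: Fill.** This stage lasts $(D+2)K^{0.8}$ episodes, with $\zeta_k=-1$ in the first $K^{0.7}$. In the first $K^{0.4}$ episodes, set the penalties on the $g^a$ to zero, so that logits move by $o(1)$. Then select all actions and hold.

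By Azuma's inequality, $N_k(a)\ge k/(4d)$ for $k\ge K^{0.4}$ in this stage, so steering is available. The stage ends with $N_k(a)=K^{0.8}+O^*(K^{0.5})$. Thus $\sum_{k\le K}\omega_k=O^*(K^{0.4})$, and the bonuses of this stage sum to $O^*(K^{0.4})$. By (12), during the stage,
$$Y_k(S)=-\min\{k,K^{0.7}\}/(10\alpha)+O^*(K^{-0.1}).\tag{14}$$
Later bonuses move $Y_k(S)$ by only $O^*(K^{0.1})$. Hence $Y_k(S)\le-2\ln K$ from episode $O(\alpha\ln K)$ until the end of Stage 4. Up to that time, the features $\psi_S$ are observed only $O^*(K^{0.5})$ times.

**Stage 2: Sample the comparator.** Select action $0$ and hold for $K/2$ episodes.

**Stage 3: Collect noise.** Select $\star$ and hold for $N=K/10$ episodes. Let $n_S$ count $x_S$ among the first $N$ successors of $\star$. Set $\xi_S=1$ if $n_S>N/n$, and $\xi_S=-1$ otherwise. Take the weights $c_j$ from Lemma 5.4.

**Stage 4: Store the noise.** Put $M_0=I$. For $j=1,\dots,J$, do the following:

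1. For each $i\in[D]$, select $i$ and hold for $K^{0.8}(M_j-M_{j-1})_{ii}$ episodes.
2. Select $0$ and hold until the sum of $W_k$ over this hold reaches $c_jK/20$.

The stage takes at most $K/10+o(K)$ episodes. During the $j$-th hold of action $0$, the memory block of $\Lambda_{k,2}$ is $K^{0.8}M_j+O^*(K^{0.5})$ in operator norm. The error accounts for Stage 1, all selections, rounding, and observations of the $\psi_S$. Therefore
$$z_k(\psi_S)=\beta K^{-0.4}s^{-1/2}\|u_S\|_{M_j^{-1}}+O^*(K^{-0.7}).$$
In Stages 2 and 3 the same holds with $M_0$, and the main term is independent of $S$. The remaining $O^*(K^{0.8})$ episodes of Stage 4 contribute $o(1)$ to (12). By Lemma 5.4, at the end of Stage 4,
$$Y_k(S)=\bar Y+\frac{\beta K^{0.6}\tau}{20\alpha\sqrt s}\,\xi_S+o(1).\tag{15}$$
Here $\bar Y=O^*(K^{0.2})$ is independent of $S$ and determined by the history. The coefficient of $\xi_S$ is at least $K^{0.05-o(1)}$.

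**Stage 5: Center.** Select $\{1,\dots,D\}$ and hold for $K/10$ episodes with $\zeta_k=-100\alpha\bar Y/K=o(1)$. This cancels $\bar Y$. By Hoeffding's inequality, after $t$ episodes of this hold each memory count is at least $K^{0.8}/2+t/(2D)$. All bonuses from this stage until episode $K$ therefore change $Y_k(S)$ by only $O^*(1)$.

**Stage 6: Exploit.** Repeat the following cycle $K^{0.48}/25$ times:

1. Select $\star$ and hold for $K^{0.52}$ episodes with $\zeta_k=1$.
2. Select $0$ and hold equally long with $\zeta_k=-1$.

The six stages take at most $(0.88+o(1))K$ episodes. Afterwards, keep holding action $0$.

The terms $\zeta_k$ cancel over each cycle and displace $Y_k(S)$ by at most $K^{0.02+o(1)}$. By (15), throughout Stage 6,
$$\big|\pi_{k,2}(\star|x_S)-\mathbf 1\{\xi_S=1\}\big|\le K^{-2}.\tag{16}$$

### D.4. Regret

**The critic overfits.** Regard the successors of $\star$ as an i.i.d. sequence drawn in advance. The centered binomial $Z=n_S-N/n$ has variance $\sigma^2=\frac Nn(1-\frac1n)\ge1$ and fourth moment at most $4\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma/2$. Hence $\sum_S(n_S-N/n)_+$ has mean at least $\sqrt{nN}/5$.

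By McDiarmid's inequality, this sum deviates from its mean by $O(\sqrt{K\ln K})$. Later successors are independent of $\xi$. By Hoeffding's inequality, they change the excess count of $\{S:\xi_S=1\}$ by $O(\sqrt{K\ln K})$, uniformly in time. Since $n/\ln K\to\infty$, (16) gives
$$\Delta_k\ge c\sqrt{n/K}\qquad\text{throughout Stage 6.}\tag{17}$$

**Comparison with action $0$.** The policy that always takes action $0$ has augmented value $Q_k(0)$. Abbreviate $F_k=F_{k,1}(x_1,\cdot)$ and $p_k=\pi_{k,1}(\cdot|x_1)$. By (13),
$$\mathcal L(K)\ge\sum_k\big(F_k(0)-\langle p_k,F_k\rangle\big)+\sum_kW_k\big(\langle p_k,B_k\rangle-B_k(0)\big)+\frac1{10}\sum_kp_k(\star)\zeta_k\Delta_k-O^*(K^{0.4}).$$

By Jensen's inequality and the update rule, the first sum is at least $\alpha\ln(p_{K+1}(0)/p_1(0))\ge0$.

In the second sum, Stages 1 and 2 contribute $O^*(K^{0.4})$. Afterwards $N_k(0)\ge K/2$, so action $0$ has the smallest step-one bonus, and $\|e_0\|^{-2}_{\Lambda_{k,2}^{-1}}\ge K/2$. Every memory feature $\phi$ has $\|\phi\|^2\ge1/s$. Bounding the largest eigenvalue of the memory block gives
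$$\|\phi\|^{-2}_{\Lambda_{k,2}^{-1}}\le s+s\max_{i\in[D]}N_k(i)+N_k(\star)\le K/5+o(K),$$
because $N_k(i)\le K/(10D)+O^*(K^{0.98})$ and $D/s\to\infty$. Thus $e_0$ also has the smallest step-two bonus, and every remaining term of the second sum is nonnegative.

In the third sum, Stage 1 contributes $O^*(K^{0.4})$. Indeed, (14) gives $\Delta_k=O^*(K^{-0.1})$ in its first $O(\alpha\ln K)$ episodes and $|\Delta_k|\le K^{-2}$ in the rest. After Stage 1, every term has $\zeta_k=0$ or $p_k(\star)\le K^{-2}$, except in the $(1-o(1))K/25$ episodes with $\zeta_k=1$. By (17), each of these contributes at least $c\sqrt{n/K}$.

Therefore, for large $K$,
$$\mathcal L(K)\ge c\sqrt{nK}=\sqrt K\exp\Big((0.15-o(1))\sqrt{\ln d\ln K}\Big)\ge\sqrt K\exp\Big(\tfrac17\sqrt{\ln d\ln K}\Big).\qquad∎$$
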